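\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CE}{\mathrm{C.E}}
\newcommand{\eps}{\epsilon}

\title{\textbf{On the Cost of Consensus in Non-Convex Decentralized Learning\\ Under Imperfect Gradient Information}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized learning asks a group of clients both to converge and to agree. For convex losses, noisy gradients of a common objective are enough for both, because gradient descent does not amplify errors. This paper determines what agreement costs for $L$-smooth non-convex losses on $\R^d$ with initial gap $\Delta$. Let $\kappa=L\Delta/\eps^2$. Two clients share a random seed, see $T\gtrsim\kappa$ gradients each through noise of variance $D^2$, and exchange $M$ bits. Up to factors polynomial in $\kappa$, the precision $1+T\eps^2/D^2$ that they need in order to find nearby $\eps$-stationary points is $\min\{e^{\Theta(\kappa)},\,1+d/(M+1)\}$. The lower bound holds for every algorithm under isotropic Gaussian noise, even when ``nearby'' means within $\sqrt{\Delta/L}$. The same threshold governs clients that know their losses completely but whose gradients differ slightly. The exponential instability of non-convex gradient descent therefore cannot be removed in high dimension by any other method. As a consequence, the best bound on the sum of the stationarity and consensus errors that is independent of the topology and the dimension is $\Theta(L\Delta/\log T)$.
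\end{abstract}

\section{Introduction}
In decentralized federated learning, every client keeps its own copy of the model, and training is useful only if the copies end up close together. The usual way to ensure this is to average parameters over a communication graph \cite{nedic,koloskova}. When the links are noisy, slow or narrow, one would like to rely on gradients instead. The clients start from the same point and descend the same objective, so their copies might stay together with little help.

For convex losses they do. For non-convex losses, each gradient step can double the distance between two copies, and runs of neural network training that differ only in their sampling noise are observed to separate \cite{frankle}. This leaves open whether a better algorithm could avoid the separation. An algorithm has considerable freedom: it may return any approximate stationary point, including a saddle point, and it may use shared randomness to break ties. We show that in high dimension this freedom does not help.

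\subsection{Related work}
Our starting point is the study of noisy channels by Chellapandi, Upadhyay, Hashemi and \.{Z}ak \cite{fedndl}. They measure the squared gradient norm and the consensus error together. Their method FedNDL3 mixes noisy gradients and never mixes parameters. Its bound has a noise term of order $T^{-1/2}$ that does not depend on the topology. The bound also has a term that comes from an assumed recursion for the consensus error, and the size of that term is left unspecified. They ask for statistical lower bounds. Other methods for noisy links are analyzed in \cite{reisizadeh,shah,fednmut,michelusi}, with guarantees that depend on the connectivity of the graph.

Lower bounds for finding stationary points of smooth non-convex functions are known for a single machine \cite{carmon,arjevani} and for networks \cite{lu,tyurin}. They are polynomial in $1/\eps$, and they measure the cost of convergence rather than that of agreement.

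Without communication, our question is one of reproducibility. The closest work is that of Ahn et al.\ \cite{ahn}, who ask how far apart two runs with inexact gradients must end. They obtain dimension-free polynomial answers for convex problems, and Zhang et al.\ \cite{zhang} sharpen these and extend them to convex-concave problems. Stability bounds for non-convex stochastic gradient descent grow exponentially with the sum of the step sizes \cite{hardt}, but they concern one algorithm. Replicability \cite{impagliazzo} asks for identical outputs. That stronger requirement costs a factor of the dimension already for mean estimation, for isoperimetric reasons \cite{hopkins}, whereas approximate agreement on a mean has no such cost. We know of no earlier superpolynomial lower bound for approximate agreement in smooth non-convex optimization that covers all algorithms.

Several of our tools are borrowed. We use the double envelope of Lasry and Lions \cite{lasry}, random Fourier features \cite{rahimi}, and the random rotation and radial cutoff of Carmon et al.\ \cite{carmon}. Hyperbolic geometry was used by Hamilton and Moitra \cite{hamilton} to rule out acceleration on manifolds. Bounding agreement by small-set expansion, and removing communication by guessing the transcript, follow work on common randomness \cite{bogdanov,canonne}. Our upper bounds combine the rounding idea of \cite{impagliazzo} with ball carving \cite{charikar} and with hashing as in \cite{braverman}.

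\subsection{Contribution}
We prove that consensus on an $\eps$-stationary point has one of two prices. Either the gradient information is exponentially precise in $\kappa$, or its precision multiplied by one plus the number of bits exchanged is of the order of the dimension. Three simple algorithms show that either price is also sufficient, up to the constant in the exponent and a polynomial factor in $\kappa$. We deduce that the optimal topology-free and dimension-free rate for the criterion of \cite{fedndl} is $1/\log T$.

The lower bound is the main result. Its new ingredient is a smooth function that has a large family of almost exact symmetries, while none of its approximate stationary points is close to being symmetric.

\section{Problem Statement}
There are $n$ clients and one objective $f:\R^d\to\R$. Client $i$ has imperfect information about $\nabla f$ and outputs a parameter vector $x_i$. With $\bar x=\frac1n\sum_i x_i$, the criterion of \cite{fedndl} is
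\begin{equation}\label{eq:criterion}
\mathcal E=\E\|\nabla f(\bar x)\|^2+L^2\,\E[\CE],\qquad \CE=\frac1n\sum_{i=1}^n\|x_i-\bar x\|^2 .
\end{equation}
All clients share an unlimited random seed, which is independent of the instance and of the noise. Their decisions are arbitrary measurable functions of the seed and of what they have observed. The time average used in \cite{fedndl} is the case in which the seed picks the iterate to be output. Our basic results concern two clients.

\begin{definition}[\textbf{Two-client protocol}]\label{def:protocol}
In an $M$-bit protocol, two clients exchange at most $M$ noiseless bits. The sender of each bit is determined by the seed and the earlier bits. The protocol \emph{weakly succeeds} if
\[
\|\nabla f(x_1)\|\le\eps\quad\text{and}\quad\|x_1-x_2\|\le\sqrt{\Delta/L}.
\]
It \emph{strongly succeeds} if $\|\nabla f(x_i)\|\le\eps$ for $i=1,2$ and $\|x_1-x_2\|\le\eps/L$.
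\end{definition}

\begin{definition}[\textbf{Network algorithm}]\label{def:network}
The clients are the vertices of a graph. In each of $T$ rounds, every client obtains one noisy gradient at a point of its choice and then sends arbitrary messages to its neighbors.
\end{definition}

The three algorithms below start from $0$ and run for at most $k$ stages. In each stage, client $i$ forms an estimate $g_i$ of $\nabla f$ at its current point. This is the mean of $\lfloor T/k\rfloor$ noisy gradients under Assumption~\ref{as:noise}, and the gradient of the client's own loss under Assumption~\ref{as:bcd}.

\subsection{Algorithm 1: Plain descent}
Each client repeats $x_i\leftarrow x_i-g_i/L$. The seed selects a uniform index in $\{0,\dots,k-1\}$, and each client outputs its iterate with that index. Nothing is communicated.

\subsection{Algorithm 2: Rounded descent}
Let $h=\eps/8$. For each stage, the seed provides a fresh Poisson process of pairs (location, time) in $\R^d\times[0,\infty)$. Its intensity is uniform and gives a ball of radius $h$ one point per unit time. Client $i$ takes the earliest location $v_i$ within distance $h$ of $g_i$. If $\|v_i\|\le3\eps/4$, the client stops and outputs its current point. Otherwise it sets $x_i\leftarrow x_i-v_i/L$. Nothing is communicated.

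\subsection{Algorithm 3: Tagged descent}
Every Poisson point also carries an independent uniform tag of $\lfloor M/k\rfloor$ bits. Client 1 runs Algorithm 2 and sends the tag of $v_1$ in each stage. Client 2 looks for a point with that tag, time at most $20k$, and location within distance $h'$ of $g_2$, where $h'$ is given in \eqref{eq:hprime}. If there is exactly one such point, client 2 uses its location as $v_2$. Otherwise it stops.

\subsection{Assumptions}
\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assumption}

We combine this with one of the following two models of imperfect information.

\begin{assumption}[\textbf{Noise model}]\label{as:noise}
Each client makes at most $T$ queries. A query at $x$ returns $\nabla f(x)+\delta$. The noise vectors are independent across clients and queries, with $\E\delta=0$ and $\E\|\delta\|^2\le D^2$.
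\end{assumption}

\begin{assumption}[\textbf{Bounded client dissimilarity}]\label{as:bcd}
Client $i$ has complete knowledge of an $L$-smooth function $f_i$ with $\sup_x\|\nabla f_i(x)-\nabla f(x)\|\le B$.
\end{assumption}

We write $\kappa=L\Delta/\eps^2$ and define the \emph{precision}
\[
H=\max\{1,\,T\eps^2/D^2\}\ \text{ under Assumption~\ref{as:noise}},\qquad
H=\max\{1,\,\eps^2/B^2\}\ \text{ under Assumption~\ref{as:bcd}}.
\]

\begin{remark}
In Assumption~\ref{as:noise}, a client never sees its own gradient without noise. This is true of any method when $\delta$ is sampling noise. It is also true of FedNDL3 when $\delta$ is channel noise, since its update $x_i\leftarrow x_i-\eta_t\sum_jw_{ij}(g_j+\delta_j)$ uses gradients only through $g_j+\delta_j$.
\end{remark}

\section{Convergence Analysis}
Throughout, $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.

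\begin{theorem}[\textbf{Cost of consensus in the smooth non-convex case}]\label{thm:main}
Let $\kappa\ge C$, $d\ge1$ and $M\ge0$. Consider the instances that satisfy Assumption~\ref{as:smooth} together with either Assumption~\ref{as:noise} or Assumption~\ref{as:bcd}.
\begin{itemize}
\item \textbf{Lower bound.} If $H\le e^{c\kappa}$, there is a distribution on instances under which every $M$-bit protocol has
\begin{equation}\label{eq:main}
\Pr[\text{weak success}]\le2^{M+2}\exp\Big(-\frac{c\,d}{\kappa^5H}\Big).
\end{equation}
Under Assumption~\ref{as:noise}, the noise is $\mathcal N(0,D^2I/d)$ and the distribution of $f$ depends only on $L,\Delta,\eps,d$.
\item \textbf{Upper bounds.} Under Assumption~\ref{as:noise}, suppose also that $T\ge C\kappa$. On every instance, strong success has probability at least $3/4$ for
\begin{itemize}
\item Algorithm 1, if $H\ge e^{C\kappa}$;
\item Algorithm 2, if $H\ge C\kappa^3d$;
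\item Algorithm 3, if $M\ge C\kappa^2$ and $H\ge C\kappa^2(1+\kappa d/M)$.
\end{itemize}
\end{itemize}
\end{theorem}

Let $H^*$ be the least precision at which success with probability $3/4$ is possible, in either sense. We use Algorithm 2 when $M<C\kappa^2$ and Algorithm 3 otherwise. The theorem then gives
\[
\min\Big\{e^{c\kappa},\ \frac{c}{\kappa^{5}}\Big(1+\frac d{M+1}\Big)\Big\}\ \le\ H^*\ \le\ \min\Big\{e^{C\kappa},\ C\kappa^5\Big(1+\frac d{M+1}\Big)\Big\}.
\]
A single client needs only $H=\mathcal O(\kappa)$ to find an $\eps$-stationary point by stochastic gradient descent. The additional cost is therefore due to agreement. With precision polynomial in $\kappa$, the clients must exchange about $d/\mathrm{poly}(\kappa)$ bits, even though they have the same objective.

Under Assumption~\ref{as:bcd} there is no limit on queries or computation. In that model the theorem says that, in high dimension, no randomized rule for selecting an approximate stationary point is stable under gradient perturbations of size $e^{-c\kappa}\eps$.

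\begin{theorem}[\textbf{Networks}]\label{thm:net}
Consider network algorithms under Assumptions~\ref{as:smooth} and~\ref{as:noise}.
\begin{itemize}
\item \textbf{Lower bound.} Suppose that one of the following holds.
\begin{itemize}
\item[(i)] Every ball of radius $2T$ in the graph has at most $V\le n/2$ vertices. Messages are unrestricted, and we put $M=0$.
\item[(ii)] The clients split into two groups of size at least $n/4$, which communicate by an $M$-bit protocol. We put $V=n$.
\end{itemize}
Let $S=2+TVL\Delta/D^2$ and $d\ge C(M+1)S\log^5S$. Then every algorithm has $\mathcal E\ge cL\Delta/\log S$ on some instance.
\item \textbf{Upper bound.} If $1\le k\le T$ and $16^k\le TL\Delta/D^2$, then Algorithm 1 has $\mathcal E\le6L\Delta/k$ on every graph and in every dimension.
\end{itemize}
In particular, for fixed $L,\Delta,D>0$ and $T\to\infty$, the best bound on $\mathcal E$ that holds for all connected graphs and all dimensions is $\Theta(L\Delta/\log T)$.
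\end{theorem}

\subsection{Proof-Sketch}
We build a valley whose floor is a surface $\Gamma(a,t)$, with an address $a\in\R^r$ and a depth $t\le K$, where $K$ is proportional to $\kappa$. The objective decreases with depth. At depth $t$, differences between addresses are magnified by $2^t$, as in hyperbolic space. Every address leads to the bottom. The main work is to extend the objective from the floor to all of $\R^d$ without creating approximate stationary points elsewhere, such as saddle points between distant parts of the floor. We do this with a double envelope.

We then hide the valley by a random rotation $U$. A tiny shift of all addresses changes the objective very little, so the address that a client reaches is spread over $e^{\Omega(r)}$ distinguishable values. The probability of reaching a given value depends mildly on $U$. The logarithmic Sobolev inequality on the rotation group turns these two facts into an exponentially small probability of agreement. The appendices contain the complete proofs.

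\section{Examples}
We apply Theorem~\ref{thm:net} to the three topologies used in the experiments of \cite{fedndl}, with $L,\Delta,D$ fixed.

\textit{Ring.} Condition (i) holds with $V=4T+1$ when $n\ge8T+2$. The optimal error is $\Theta(L\Delta/\log T)$ once $d$ is at least of order $T^2\log^5T$.

\textit{Torus.} Condition (i) holds with $V=(4T+1)^2$ when $n\ge2V$. The same rate is optimal once $d$ is at least of order $T^3\log^5T$.

\textit{Fully connected network.} Condition (ii) applies to every method whose total traffic does not grow with $d$, such as one that sends a few quantized scalars per round. In high dimension its error is $\Omega(L\Delta/\log(nT))$.

\subsection{Discussion}
The ring example covers FedNDL3 with any step sizes. It also covers multi-round and accelerated gossip when every exchange is counted as a round. Hence the unspecified consensus term in the bound of \cite{fedndl} cannot be $o(1/\log T)$ uniformly over topologies and dimensions, even with identical clients and no sampling noise.

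Non-convexity is essential. For convex $f$ the gradient step is non-expansive, so the factor $2^k$ in \eqref{eq:drift} becomes $k$ and Algorithm 1 has a polynomial rate. Some restriction such as (i) or (ii) is also necessary. If one client has the time and the bandwidth to send its model to all the others, consensus is immediate.

\section{Conclusion and Future Work}
We determined how precise gradient information must be, and how many bits must be exchanged, for clients to agree on an approximate stationary point of a smooth non-convex function. With communication that does not grow with the dimension, the required precision in high dimension is exponential in $L\Delta/\eps^2$.

We did not determine the constant in the exponent or the exact power of $\kappa$ that multiplies $d/(M+1)$. Our hard function is only shown to have a Lipschitz gradient, so the effect of a Lipschitz Hessian remains open. It would also be useful to find conditions weaker than convexity under which agreement has dimension-free polynomial cost.

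\appendix
\section{Theorems}
The lower bound rests on the two statements below. We write $d=r+1+q$ and $x=(x_a,x_t,x_y)\in\R^r\times\R\times\R^q$. A $q\times q$ matrix acts on the block $x_y$ and leaves the other blocks unchanged. A vector $b\in\R^r$ is added to the block $x_a$ only. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\begin{theorem}[\textbf{Hard functions}]\label{thm:hard}
There are absolute constants $\eta\in(0,1)$, $\ell\ge200$ and $C_0\ge1$ with the following property. For all integers $K\ge C_0$, $r\ge1$ and $q\ge C_0rK^4$, there exist matrices $Q_b\in SO(q)$ for $b\in\R^r$, a continuous map $P:\R^r\to\R^d$, and functions $f_Y:\R^d\to\R$ for $Y\in\R^{q\times q}$, such that for every $U\in SO(q)$:
\begin{itemize}
\item[(a)] $f_Y$ is $\ell$-smooth if $\|Y\|\le2$, and $f_U(0)-\inf f_U\le K$.
\item[(b)] $\|\nabla f_Y(x)-\nabla f_U(x)\|\le9\sqrt K\,\|Y-U\|$ for all $x$ and $Y$.
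\item[(c)] $f_{YQ_b}(x)=f_Y(x+b)$ and $Q_bP(a)+b=P(a+b)$.
\item[(d)] $\|P(a)_y\|\le\sqrt K$, and $\|P(a)-P(a')\|\ge\sqrt K/2$ whenever $\|a-a'\|\ge2^{-K/2}$.
\item[(e)] If $\|\nabla f_U(x)\|\le\eta$, then $\|U^\top x-P(a)\|\le1$ for some $a\in\R^r$.
\end{itemize}
\end{theorem}

\begin{theorem}[\textbf{No agreement without communication}]\label{thm:agree}
In Theorem~\ref{thm:hard}, let $K\ge C$, $d\le8C_0rK^4$ and $1\le H\le2^{K/8}$. Let $U$ be Haar distributed on $SO(q)$. Two clients share a seed and do not communicate. With independent noise, each client either
\begin{itemize}
\item[(i)] makes $T$ adaptive queries, answered by $\nabla f_U(x)+\mathcal N(0,D_0^2I/d)$, where $T/D_0^2\le H/\eta^2$; or
\item[(ii)] receives the function $f_{U+G}(\cdot+\zeta)$, where $G\in\R^{q\times q}$ and $\zeta\in\R^r$ have independent $\mathcal N(0,\sigma^2/d)$ entries and $\sigma=\eta/(18\ell\sqrt{KH})$.
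\end{itemize}
Then their outputs satisfy
\[
\Pr\big[\|\nabla f_U(x_1)\|\le\eta,\ \|x_1-x_2\|\le\sqrt K/10\big]\le2\exp\Big(-\frac{c\,r}{KH}\Big).
\]
\end{theorem}

We twice use the fact that an $N\times r$ matrix of independent standard Gaussians has expected operator norm at most $\sqrt N+\sqrt r$ \cite[Sec.~7.3]{vershynin}.

\section{Proof for the Hard Functions}
We prove Theorem~\ref{thm:hard}. Let $\theta\in(0,1/10)$ be a small absolute constant, to be fixed in Lemma~\ref{lem:valley}. Put $\beta=\theta^5$ and $\eta=\theta^6$. In this appendix $c$ and $C$ do not depend on $\theta$, while $C_0$ is chosen after $\theta$.

\subsection{The surface}
\begin{lemma}\label{lem:features}
There are $N\le C_\theta rK^3$ vectors $\omega_j\in\R^r$, with $C_\theta$ depending only on $\theta$, such that $\phi(b)=\frac1N\sum_j\cos\langle\omega_j,b\rangle$ satisfies
\[
\big|\phi(b)-e^{-\|b\|^2/2}\big|\le e_0:=\eta^2/(4K)\qquad\text{for all }\|b\|\le4^K.
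\]
\end{lemma}
\begin{proof}
This is the argument of \cite{rahimi}. Take $N\ge r$ independent standard Gaussian vectors, so that $\E\phi(b)=e^{-\|b\|^2/2}$. With probability at least $1/2$, the matrix with rows $\omega_j$ has norm at most $4\sqrt N$, and then $\phi$ is $4$-Lipschitz. The ball has an $e_0/10$-net of size at most $(30\cdot4^K/e_0)^r$. By Hoeffding's inequality, the error at a net point exceeds $e_0/2$ with probability at most $2e^{-Ne_0^2/8}$. For a suitable $N\le C_\theta rK^3$, these probabilities sum to less than $1/2$. Passing from the net to the ball adds at most $5\cdot e_0/10$.
\end{proof}

Let $\Phi(a)=N^{-1/2}(\cos\langle\omega_j,a\rangle,\sin\langle\omega_j,a\rangle)_{j\le N}$. This is a unit vector, and $\langle\Phi(a),\Phi(a')\rangle=\phi(a-a')$. Let $\chi(s)$ equal $0$ for $s\le0$, $\sin^2(\pi s/4)$ for $0\le s\le2$, and $1$ for $s\ge2$. For $p=(a,t)\in\R^r\times(-\infty,K]$, define
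\[
\Gamma(p)=\Big(a,\ t,\ \big(\chi(t-k)\,\Phi(2^ka)\big)_{k=0}^{K-1}\Big)\in\R^d,\qquad P(a)=\Gamma(a,K).
\]
The last block $\Gamma_y$ has $2NK\le q$ coordinates and is padded with zeros. We call its $k$-th part \emph{level $k$}. The norm $\|\Gamma_y(a,t)\|$ does not depend on $a$, is non-decreasing in $t$, and is at most $\sqrt K$.

Let $Q_b$ rotate the $j$-th coordinate plane of level $k$ by the angle $2^k\langle\omega_j,b\rangle$, and fix the padding. Then
\begin{equation}\label{eq:screw}
Q_b\Gamma(a,t)+b=\Gamma(a+b,t).
\end{equation}

Let $\Gamma^\circ$ be defined like $\Gamma$, with $\Phi(a)$ replaced by the function $\Phi^\circ(a):\omega\mapsto e^{i\langle\omega,a\rangle}$. We view it in the real Hilbert space of complex square-integrable functions of a standard Gaussian $\omega$. Then $\langle\Phi^\circ(a),\Phi^\circ(a')\rangle=e^{-\|a-a'\|^2/2}$. Let $\mu,\mu'$ be finitely supported probability measures whose addresses are all within $2^K$ of one another. Expanding the squares and applying Lemma~\ref{lem:features} at each level gives
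\begin{equation}\label{eq:transfer}
\Big|\,\Big\|\int\Gamma\,d(\mu-\mu')\Big\|^2-\Big\|\int\Gamma^\circ d(\mu-\mu')\Big\|^2\Big|\le4Ke_0=\eta^2 .
\end{equation}

We can now prove (d). If $\|a-a'\|>2^K$, the first block gives the separation. If $2^{-K/2}\le\|a-a'\|\le2^K$, each level with $K/2\le k\le K-2$ contributes at least $2(1-e^{-1/2})>3/4$ to $\|\Gamma^\circ(a,K)-\Gamma^\circ(a',K)\|^2$. By \eqref{eq:transfer}, $\|P(a)-P(a')\|^2\ge\frac34(K/2-2)-\eta^2\ge K/4$.

\subsection{The function}
Define
\[
\Psi(z)=\min_{p=(a,t)}\big\{\|z-\Gamma(p)\|^2-\beta t\big\},\qquad
F(x)=\max_{z}\Big\{\tfrac14\Psi(z)-\tfrac12\|x-z\|^2\Big\}.
\]
Taking $z=x$ shows that $F\ge-\beta K/4$. Since $\Gamma(0,0)=0$, we have $\Psi(z)\le\|z\|^2$ and $F(0)\le0$. By \eqref{eq:screw}, $F(Q_bx+b)=F(x)$.

The function
\[
\varphi(v)=\|v\|^2-\tfrac14\Psi(2v)=\max_p\big\{\langle v,\Gamma(p)\rangle-\tfrac14\|\Gamma(p)\|^2+\tfrac\beta4t\big\}
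\]
is finite and convex. For $v$ in a bounded set, the maximum may be restricted to a compact set of $p$. Hence $\partial\varphi(v)$ is the convex hull of the points $\Gamma(p)$ with $p$ a maximizer \cite{hul}. The Moreau envelope $g(x)=\min_v\{\varphi(v)+\|x-v\|^2\}$ has a $2$-Lipschitz gradient, and $\nabla g(x)=2(x-v)\in\partial\varphi(v)$ at the minimizing $v$ \cite{hul}. Substituting $z=2v$ gives $F(x)=\frac12\|x\|^2-g(x)$.

Thus, for every $x$, there is a finitely supported probability measure $\mu$ such that, with $m=\nabla g(x)$ and $z=2x-m$,
\begin{equation}\label{eq:atoms}
m=\int\Gamma\,d\mu,\qquad\nabla F(x)=x-m,\qquad\text{every atom of $\mu$ attains the minimum in }\Psi(z).
\end{equation}
In particular, the $y$-block of $\nabla g$ has norm at most $\sqrt K$ everywhere.

Let $R=2\sqrt K$. Define $\varrho(y)=y$ for $\|y\|\le R$, and $\varrho(y)=R\,(1+\tanh(\|y\|/R-1))\,y/\|y\|$ otherwise. Then $\|\varrho(y)\|\le\min\{\|y\|,4\sqrt K\}$. The Jacobian of $\varrho$ has norm at most $1$ and is $(C/R)$-Lipschitz. With $\pi(x)=(x_a,x_t,\varrho(x_y))$, set
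\begin{equation}\label{eq:fY}
f_Y(x)=\tfrac12\|x\|^2-g(Y^\top\pi(x))=F(Y^\top\pi(x))+\tfrac12\big(\|x_y\|^2-\|Y^\top\varrho(x_y)\|^2\big).
\end{equation}
Writing $\pi'$ for the Jacobian of $\pi$, we have
\begin{equation}\label{eq:grad}
\nabla f_Y(x)=x-\pi'(x)^\top Y\,\nabla g(Y^\top\pi(x)).
\end{equation}

For $\|Y\|\le2$, this gradient has Lipschitz constant at most $1+8+2C\sqrt K/R$. We take $\ell\ge200$ to be an absolute upper bound for that number. The second form in \eqref{eq:fY} gives $f_U\ge-\beta K/4$ and $f_U(0)\le0$. This proves (a).

Replacing $Y$ by $U$ in \eqref{eq:grad}, first outside and then inside $\nabla g$, changes the gradient by at most $(\sqrt K+2\cdot4\sqrt K)\|Y-U\|$. This proves (b). Part (c) follows from \eqref{eq:screw}, the invariance of $F$, and the second form in \eqref{eq:fY}.

If $\|x_y\|\ge R$, then \eqref{eq:grad} gives $\|\nabla f_U(x)\|\ge\sqrt K>\eta$. If $\|x_y\|<R$, then $f_U$ equals $F(U^\top\cdot)$ near $x$. Part (e) therefore follows from the next lemma.

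\subsection{The stationary points}
\begin{lemma}\label{lem:valley}
If $\theta$ is small enough and $\|\nabla F(x)\|\le\eta$, then $\|x-P(a)\|\le1$ for some $a$.
\end{lemma}
\begin{proof}
Take $\mu,m,z$ from \eqref{eq:atoms}, so that $\|x-m\|\le\eta$ and $\|z-m\|\le2\eta$. Let $p^*=(a^*,t^*)$ be an atom of greatest depth. Put $\lambda=2^{\max\{t^*,0\}}$ and define the norm $|(a,t)|_*^2=\lambda^2\|a\|^2+t^2$. We need two properties of $\Gamma^\circ$.

\begin{itemize}
\item[(G1)] Along any line segment in $\{t\le t^*+1\}$ traversed at unit speed in $|\cdot|_*$, the velocity of $\Gamma^\circ$ has norm at most $C$ and is $C$-Lipschitz.
\item[(G2)] If $p,p'$ have depth at least $t^*-1/2$, then $\|\Gamma^\circ(p)-\Gamma^\circ(p')\|^2\ge c\min\{1,|p-p'|_*^2\}$.
\end{itemize}
For (G1), only levels with $2^k\le2\lambda$ are non-zero. The first and second derivatives of $\Phi^\circ$ in a unit direction have norms $1$ and $\sqrt3$, so the derivatives in $a$ form geometric series over the levels. Derivatives of $\chi$ are bounded and affect at most two levels at a time.

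For (G2), the blocks $(a,t)$ suffice if $t^*<1$. Otherwise let $j=\lfloor t^*\rfloor-1$, so that $2^j\ge\lambda/4$. Level $j$ contributes at least $2\chi(1/2)^2(1-e^{-4^j\|a-a'\|^2/2})$, and the depth coordinate contributes $(t-t')^2$.

\smallskip
\emph{Step 1: the addresses are bounded.} Comparing an atom $(a,t)$ with the candidate $(z_a,t)$ in $\Psi(z)$ gives
\begin{equation}\label{eq:apriori}
\|a-z_a\|\le\|\Gamma_y(z_a,t)-z_y\|\le2\|\Gamma_y(p^*)\|+2\eta\le3\sqrt K .
\end{equation}
Since $6\sqrt K\le2^K$, Lemma~\ref{lem:features} and \eqref{eq:transfer} apply to all addresses in the convex hull of those of the atoms.

\smallskip
\emph{Step 2: most of the mass is near $p^*$.} Decreasing the depth of $p^*$ cannot improve the objective in $\Psi(z)$. Hence $2\langle\Gamma(p^*)-z,\partial_t\Gamma(p^*)\rangle\le\beta$. Since $\|\partial_t\Gamma\|\le2$ and $\beta/2+4\eta\le\beta$, replacing $z$ by $m$ yields
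\begin{equation}\label{eq:front}
\int\Big((t^*-t)+\sum_k\chi'(t^*-k)\big[\chi(t^*-k)-\chi(t-k)\,\phi(2^k(a-a^*))\big]\Big)d\mu\le\beta .
\end{equation}
Every term is non-negative, because $t\le t^*$ and $\phi\le1$. In particular, $\int(t^*-t)\,d\mu\le\theta^5$. We claim that
\begin{equation}\label{eq:mass}
\int\min\{1,|p-p^*|_*^2\}\,d\mu\le C\theta^2 .
\end{equation}

If $t^*\le\theta$, then $\|\Gamma_y(p^*)\|\le\theta$ and $\lambda\le2$, so \eqref{eq:apriori} gives the claim. If $t^*>\theta$, choose the level $j$ with $\theta<t^*-j\le1+\theta$. Then $\chi'(t^*-j)\ge\theta/2$, $\chi(t^*-j)\ge\theta^2/4$ and $2^j\ge\lambda/4$. With $b=2^j(a-a^*)$, the bracket in \eqref{eq:front} for $k=j$ is at least
\[
\chi(t^*-j)\min\{1,1-\phi(b)\}\ge\tfrac{\theta^2}4\big(\tfrac13\min\{1,\|b\|^2\}-e_0\big).
\]
As $\beta=\theta^5$, the claim follows. By Markov's inequality, atoms with $|p-p^*|_*\le C\theta$ carry at least $3/4$ of the mass.

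\smallskip
\emph{Step 3: all atoms are near $p^*$.} Let $w=\|\Gamma(p^*)-z\|$. All atoms give the same value in $\Psi(z)$ and have $t\le t^*$. Thus each has $\|\Gamma(p)-z\|\le w$, and so $\|\Gamma(p)-\Gamma(p^*)\|\le2w$. For the atoms found in Step 2, (G1) and \eqref{eq:transfer} give the bound $C\theta$ on this distance. Therefore
\[
w\le2\eta+\int\|\Gamma(p)-\Gamma(p^*)\|\,d\mu\le C\theta+\tfrac14\cdot2w,
\]
and $w\le C\theta$. Every atom then has $t^*-t\le2w\le1/2$. By (G2) and \eqref{eq:transfer}, every atom satisfies $|p-p^*|_*\le C\theta$.

\smallskip
\emph{Step 4: the atoms are at the bottom.} Let $\bar p=(\bar a,\bar t)=\int p\,d\mu$ and $\Sigma=\int|p-\bar p|_*^2\,d\mu\le C\theta^2$. By (G2) and \eqref{eq:transfer},
\begin{equation}\label{eq:below}
\Psi(z)+\beta\bar t=\int\|\Gamma(p)-z\|^2d\mu\ge\tfrac12\iint\|\Gamma(p)-\Gamma(p')\|^2d\mu\,d\mu\ge c\Sigma-\eta^2 .
\end{equation}
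In the Taylor expansion of $\Gamma^\circ$ at $\bar p$, the linear term integrates to zero. So (G1) gives $\|\Gamma^\circ(\bar p)-\int\Gamma^\circ d\mu\|\le C\Sigma$. Using (G1) again and then \eqref{eq:transfer},
\begin{equation}\label{eq:trial}
\|\Gamma(\bar a,\bar t+u)-m\|\le C(\Sigma+\eta)\qquad\text{for }0\le u\le\min\{\eta,K-\bar t\}.
\end{equation}
Suppose that $\bar t\le K-\eta$. The candidate $(\bar a,\bar t+\eta)$ gives $\Psi(z)+\beta\bar t\le C(\Sigma^2+\eta^2)-\beta\eta$. For small $\theta$ we have $C\Sigma^2\le c\Sigma$, so comparison with \eqref{eq:below} yields $\beta\eta\le C\eta^2$. This says $1\le C\theta$, which is false for small $\theta$.

Hence $\bar t>K-\eta$. Taking $u=K-\bar t$ in \eqref{eq:trial} gives $\|x-P(\bar a)\|\le C\theta^2\le1$.
\end{proof}

\section{Proof for the Lower Bound}
\subsection{Two tools}
The first tool is the logarithmic Sobolev inequality for Haar measure on $SO(q)$, $q\ge3$ \cite[Ch.~5]{meckes}. For every locally Lipschitz function $p$,
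\begin{equation}\label{eq:lsi}
\E[p^2\log p^2]-\E[p^2]\log\E[p^2]\le\frac Cq\,\E|\nabla p|^2,
\end{equation}
where $|\nabla p|$ is the local Lipschitz constant in the Frobenius metric.

The second is a standard R\'enyi divergence calculation, as in \cite{bun}. A \emph{Gaussian experiment} is a finite sequence of observations. Each is a function of the earlier ones, called its mean, plus fresh isotropic Gaussian noise. Consider two experiments with the same noise variances. We say that they are \emph{$\tau$-close} if, for every history, the squared distances between their means, each divided by the corresponding variance per coordinate, sum to at most $\tau^2$.

\begin{lemma}\label{lem:gauss}
Let an event have probabilities $p$ and $p'$ in two $\tau$-close experiments. Then $p'^2\le e^{\tau^2}p$. Unless both probabilities vanish, $\big|\sqrt{2\log(1/p)}-\sqrt{2\log(1/p')}\big|\le\tau$.
\end{lemma}
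\begin{proof}
The likelihood ratio is $\exp\sum_t(\langle u_t,\nu_t\rangle-\frac12\|u_t\|^2)$, where the $\nu_t$ are standard Gaussian, the $u_t$ are predictable, and $\sum_t\|u_t\|^2\le\tau^2$. The same expression with $\alpha u_t$ in place of $u_t$ has mean one. So for $\alpha>1$, the $\alpha$-th moment of the ratio is at most $e^{\alpha(\alpha-1)\tau^2/2}$. H\"older's inequality gives $p'\le e^{(\alpha-1)\tau^2/2}p^{1-1/\alpha}$, and $\alpha=2$ proves the first claim. If $\psi=\sqrt{2\log(1/p)}>\tau>0$, the choice $\alpha=\psi/\tau$ gives $2\log(1/p')\ge(\psi-\tau)^2$. The second claim follows by symmetry.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agree}}
Fix the seed. For the analysis only, we give each client one last observation. Let $\tilde x$ be its output with the $y$-block projected onto the ball of radius $2\sqrt K$, and let
\[
Z=U^\top\tilde x+\nu,\qquad\nu\sim\mathcal N(0,I/d).
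\]
This defines a Gaussian experiment $\mathcal X(U)$. In case (i) it consists of the answers and $Z$. In case (ii) it consists of $Y=U+G$, $\zeta$ and $Z$, and the output depends on $(Y,\zeta)$ only through the function $f_Y(\cdot+\zeta)$.

\smallskip
\emph{Step 1: sensitivity of the experiment.} For $\Lambda^2=CKHd$, the following hold.
\begin{itemize}
\item[(E1)] $\mathcal X(U)$ and $\mathcal X(U')$ are $\Lambda\|U-U'\|_F$-close.
\item[(E2)] In $\mathcal X(UQ_b)$, the vector $Q_bZ+b$ is distributed as the last observation of an experiment that is $\Lambda\|b\|$-close to $\mathcal X(U)$.
\end{itemize}
For (E1), the observation $Z$ contributes at most $4Kd\,\|U-U'\|_F^2$. The answers in case (i) contribute at most $81K(Td/D_0^2)\|U-U'\|_F^2$, by (b). The matrix $Y$ in case (ii) contributes $(d/\sigma^2)\|U-U'\|_F^2$.

For (E2), we have $Q_bZ+b=U^\top\tilde x+b+Q_b\nu$, and $Q_b\nu$ has the law of $\nu$. This contributes $d\|b\|^2$. In case (i), parts (c) and (a) show that each answer has its mean moved by at most $\ell\|b\|$, which contributes at most $\ell^2(Td/D_0^2)\|b\|^2$. In case (ii), put $Y'=YQ_b^\top$ and $\zeta'=\zeta+b$. By (c), the client receives $f_{Y'}(\cdot+\zeta')$. The matrix $Y'$ has the law of $U+G$, and the shift of $\zeta'$ contributes $(d/\sigma^2)\|b\|^2$.

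\smallskip
\emph{Step 2: labels.} Let $s=2^{-K/4}$. For $v\in\R^r$ define
\[
A_v=\big\{z:\ \|z-P(a)\|\le\sqrt K/5\text{ for some }a\text{ with }\|a-v\|\le s\big\},\qquad p_v(U)=\Pr[Z\in A_v\mid U].
\]
By (c), $Q_bA_v+b=A_{v+b}$. Suppose that $\|z-P(a)\|\le\sqrt K/5$. By (d), every other address with this property is within $s^2$ of $a$. So $\{v:z\in A_v\}$ contains the ball of radius $s$ about $a$ and is contained in the ball of radius $s+s^2$ about $a$.

Normalize Lebesgue measure $dv$ so that a ball of radius $s+s^2$ has mass one. A ball of radius $s$ then has mass $(1+s)^{-r}\ge e^{-rs}$, and
\begin{equation}\label{eq:total}
\int p_v(U)\,dv\le1\qquad\text{for every }U.
\end{equation}

\smallskip
\emph{Step 3: no label is likely.} Let $b$ range over the ball of radius $e^2(s+s^2)$ about the origin, which has mass $e^{2r}$. For large $K$,
\[
\Lambda^2\|b\|^2\le CKHd\,2^{-K/2}\le CK^5\,2^{-3K/8}\,r\le r .
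\]
By (E2) and Lemma~\ref{lem:gauss}, $p_v(UQ_b)^2\le e^rp_{v+b}(U)$. Average over $b$ and $U$. Since $UQ_b$ is Haar distributed, \eqref{eq:total} gives
\begin{equation}\label{eq:spread}
\E[p_v^2]\le e^{-r}\qquad\text{for every }v.
\end{equation}

\smallskip
\emph{Step 4: collisions are unlikely.} By (E1) and Lemma~\ref{lem:gauss}, either $p_v\equiv0$ or $\sqrt{2\log(1/p_v)}$ is $\Lambda$-Lipschitz in $U$. In the latter case $|\nabla p_v|^2\le2\Lambda^2p_v^2\log(1/p_v)$. Since $q\ge d/2$, inequalities \eqref{eq:lsi} and \eqref{eq:spread} give
\[
r\,\E[p_v^2]\le\E[p_v^2]\log\frac1{\E[p_v^2]}\le J\,\E\Big[p_v^2\log\frac1{p_v}\Big],\qquad J=2+\frac{C\Lambda^2}q\le CKH .
\]
Let $I=\int\E[p_v^2]\,dv\le1$, and suppose that $I>0$. Integrate over $v$ and apply Jensen's inequality to the probability measure $p_v(U)^2\,dU\,dv/I$. With \eqref{eq:total}, this yields
\[
rI\le JI\log\Big(\frac1I\int\E[p_v]\,dv\Big)\le JI\log\frac1I .
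\]
Thus $I\le e^{-r/J}$, which also holds if $I=0$.

\smallskip
\emph{Step 5: agreement forces a collision.} Let $\mathcal A$ be the event in the theorem. On $\mathcal A$, part (e) gives an address $a$ such that both $U^\top x_i$ are within $1+\sqrt K/10$ of $P(a)$. By (d), the projection changes neither output. Independently of $\mathcal A$, the two final noise vectors both have norm at most $2$ with probability at least $9/16$. For $K\ge900$, both $Z_1$ and $Z_2$ then lie in $A_v$ for every $v$ within $s$ of $a$.

Given $U$, the two clients are independent. Writing $p_v^{(i)}$ for the function $p_v$ of client $i$, we obtain from the Cauchy--Schwarz inequality and Step 4 that
\[
\tfrac9{16}\,e^{-rs}\Pr[\mathcal A]\le\int\E\big[p^{(1)}_vp^{(2)}_v\big]\,dv\le e^{-r/J}.
\]
For large $K$, $sJ\le CK2^{-K/8}\le1/2$. Hence $\Pr[\mathcal A]\le2e^{-r/(2J)}$. Averaging over the seed completes the proof.\qed

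\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}
Let $K=\lfloor\eta^2\kappa/\ell\rfloor$ and $r=\lfloor d/(4C_0K^4)\rfloor$. For suitable constants in the theorem, $K$ is large and $H\le2^{K/8}$. If $r=0$, the right side of \eqref{eq:main} exceeds one when $c$ is small. Otherwise $q=d-r-1\ge C_0rK^4$ and $d\le8C_0rK^4$. Take
\[
f(x)=\frac{\ell\eps^2}{L\eta^2}\,f_U\Big(\frac{L\eta}{\ell\eps}\,x\Big).
\]
By (a), Assumption~\ref{as:smooth} holds. The scaling multiplies gradients by $\eps/\eta$. In the variable of $f_U$, the distance $\sqrt{\Delta/L}$ becomes $\eta\sqrt\kappa/\ell\le\sqrt{2K/\ell}\le\sqrt K/10$. So weak success implies the event of Theorem~\ref{thm:agree}.

Under Assumption~\ref{as:noise}, we are in case (i) with $D_0=D\eta/\eps$. Under Assumption~\ref{as:bcd}, we give the clients the functions of case (ii), scaled in the same way. We extend the protocol arbitrarily to inputs that violate the assumption.

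Given an $M$-bit protocol, pad its transcript to exactly $M$ bits. Let the seed also provide a uniform string of $M$ bits, and let each client act as though that string were the transcript. This new protocol uses no communication. With probability $2^{-M}$, independently of the original execution, the string equals the true transcript, and then the outputs are the original ones. By Theorem~\ref{thm:agree}, the original protocol weakly succeeds with probability at most
\[
2^{M+1}\exp\Big(-\frac{c\,r}{KH}\Big)\le2^{M+1}\exp\Big(-\frac{c\,d}{\kappa^5H}\Big).
\]

It remains to enforce Assumption~\ref{as:bcd}. We have $\E\|G\|\le2\sigma$ and $\E\|\zeta\|\le\sigma$. With probability at least $3/4$, both clients therefore have $\|G\|\le32\sigma\le1$ and $\|\zeta\|\le16\sigma$. On that event, (a) and (b) show that their functions are $\ell$-smooth and have gradients within
\[
288\sqrt K\sigma+16\ell\sigma\le18\ell\sqrt K\sigma=\eta/\sqrt H
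\]
of $\nabla f_U$. After scaling, this is $\eps/\sqrt H\le B$. Conditioning on the event multiplies the success probability by at most $4/3$, which proves \eqref{eq:main}.\qed

\section{Proofs for Algorithms 1--3}
Let $\xi^2$ bound the mean squared error of each estimate $g_i$, conditionally on the past. Under Assumption~\ref{as:noise} with $T\ge k$, we may take $\xi^2=2kD^2/T$. Under Assumption~\ref{as:bcd}, we may take $\xi^2=B^2$. For the upper bounds in Theorem~\ref{thm:main} we have $H>1$, and we use $\xi^2=2k\eps^2/H$, which is valid in both models.

\subsection{Algorithm 1}
Let $x^j$ be the iterates of exact gradient descent from $0$ with step $1/L$, and let $x_i^j$ be those of client $i$. Smoothness gives $\sum_{j<k}\|\nabla f(x^j)\|^2\le2L\Delta$. The map $x\mapsto x-\nabla f(x)/L$ is $2$-Lipschitz, so the triangle inequality gives
\begin{equation}\label{eq:drift}
\big(\E\|x_i^j-x^j\|^2\big)^{1/2}\le2^k\xi/L\qquad(j<k).
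\end{equation}
Take $k=\lceil64\kappa\rceil$. At most $8\kappa$ indices have $\|\nabla f(x^j)\|>\eps/2$, so the seed picks one of them with probability at most $1/8$. Each client is farther than $\eps/(2L)$ from the selected $x^j$ with probability at most $8k4^k/H\le1/16$. If none of these three events occurs, the protocol strongly succeeds.\qed

\subsection{Algorithm 2}
Take $k=\lceil12\kappa\rceil$. Call a stage that starts from a common point $x$ \emph{good} if $\|g_1-\nabla f(x)\|\le h$ and $v_2=v_1$. In a good stage, $\|v_1-\nabla f(x)\|\le\eps/4$. If the clients stop, then $\|\nabla f(x)\|\le\eps$. If they move, then $\|\nabla f(x)\|>\eps/2$ and
\[
f(x-v_1/L)\le f(x)-\frac{\|\nabla f(x)\|^2-\|v_1-\nabla f(x)\|^2}{2L}\le f(x)-\frac{3\eps^2}{32L}.
\]
So if all stages are good, the clients stop within $k$ stages at the same $\eps$-stationary point.

The clients choose the same location if the earliest point in the union of their two balls lies in the intersection. Each line parallel to $g_1-g_2$ meets the symmetric difference in length at most $2\|g_1-g_2\|$. The ratio of the volumes of the unit balls in $\R^{d-1}$ and $\R^d$ is at most $\sqrt d$. Hence $\Pr[v_1\ne v_2\mid g_1,g_2]\le2\sqrt d\,\|g_1-g_2\|/h$.

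Given that the earlier stages were good, a stage therefore fails to be good with probability at most $\xi^2/h^2+4\sqrt d\,\xi/h$. Since $\xi^2/h^2=128k/H$, this is at most $1/(4k)$ when $H\ge C\kappa^3d$.\qed

\subsection{Algorithm 3}
Keep $k$ and the notion of a good stage. Let $\tau=20k$, $w=\lfloor M/k\rfloor$, and
\begin{equation}\label{eq:hprime}
h'^2=h^2+\tau\,(8\xi^2+h^2/d).
\end{equation}
The hypotheses on $M$ and $H$ give $w\ge8\tau$, $\xi^2/h^2\le1/\tau$ and $4\tau d\xi^2/h^2\le w/4$. A stage is good unless one of the following four events occurs.

First, $\|g_1-\nabla f(x)\|$ may exceed $h$. Second, the time of $v_1$, which is exponential with mean one, may exceed $\tau$. Each has probability at most $1/\tau$.

Third, $v_1$ may be farther than $h'$ from $g_2$. With $u=g_1-g_2$, we have $\|v_1-g_2\|^2\le h^2+\|u\|^2+2|\langle v_1-g_1,u\rangle|$. The vector $v_1-g_1$ is uniform in a ball of radius $h$ and independent of $u$. The last two terms therefore have total mean at most $4\xi^2+4h\xi/\sqrt d\le8\xi^2+h^2/d$. By Markov's inequality, this event has probability at most $1/\tau$.

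Fourth, another point examined by client 2 may carry the tag of $v_1$. Tags are independent of locations and times, so this has probability at most
\[
2^{-w}\tau\,(h'/h)^d\le2^{-w}\tau\exp\big(4\tau d\xi^2/h^2+\tau/2\big)\le\tau e^{-3\tau}\le1/\tau .
\]
All stages are thus good with probability at least $1-4k/\tau\ge3/4$.\qed

\section{Proof for Networks}
We prove Theorem~\ref{thm:net}.

\emph{Upper bound.} Let $x^j$ be the exact iterate with the selected index. We have $\|\nabla f(\bar x)\|^2\le2\|\nabla f(x^j)\|^2+2L^2\|\bar x-x^j\|^2$. Both $\|\bar x-x^j\|^2$ and $\CE$ are at most $\frac1n\sum_i\|x_i-x^j\|^2$. Use \eqref{eq:drift} with $\xi^2=2kD^2/T\le2k\,16^{-k}L\Delta$. Since $4k^2\le4^k$,
\[
\mathcal E\le\frac{4L\Delta}k+3\cdot4^k\xi^2\le\frac{4L\Delta}k+6k\,4^{-k}L\Delta\le\frac{6L\Delta}k .
\]

\emph{Lower bound.} Call an ordered pair $(i,j)$ \emph{separated} if its graph distance exceeds $2T$ in case (i), or if its members lie in different groups in case (ii). At least $3n^2/8$ pairs are separated.

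In case (i), the output of client $i$ depends only on the answers obtained in round $t$ by clients within distance $T-t+1$ of $i$, for $t=1,\dots,T$. The corresponding query points depend only on earlier answers in the same set. A single client with $TV$ queries can therefore produce this output, and the members of a separated pair use disjoint sets of noise vectors. In case (ii), each group is simulated by one client with at most $TV$ queries. In both cases, a separated pair forms an $M$-bit protocol.

Choose $\eps^2=L\Delta/\kappa$ with $\kappa=C\log S$, so that this protocol has precision $H\le S\le e^{c\kappa}$. The hypothesis on $d$ makes the right side of \eqref{eq:main} at most $1/2$. The distribution of $f$ is the same for all pairs. Each separated pair thus satisfies
\[
\E\Big[\frac{\|\nabla f(x_i)\|^2}{\eps^2}+\frac L\Delta\|x_i-x_j\|^2\Big]\ge\frac12 .
\]
Averaging over all ordered pairs gives
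\[
\frac1{\eps^2n}\sum_i\E\|\nabla f(x_i)\|^2+\frac{2L}\Delta\,\E[\CE]\ge\frac3{16}.
\]
Now $\frac1n\sum_i\|\nabla f(x_i)\|^2\le2\|\nabla f(\bar x)\|^2+2L^2\,\CE$ and $L/\Delta\le L^2/\eps^2$. So the left side is at most $4/\eps^2$ times the average of $\mathcal E$ over the random instance. Some instance therefore has $\mathcal E\ge3\eps^2/64\ge cL\Delta/\log S$.

The last statement of the theorem follows by taking a ring with $n=8T+2$ and $V=4T+1$ in the lower bound, and the largest admissible $k$ in the upper bound.\qed

\end{document}
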